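# Principal Eigenspaces of Thresholded Covariance Matrices Without an Eigengap

Claude

*Autonomous unpublished manuscript*

We determine how well generalized thresholding of a sample covariance matrix estimates the span of the leading principal components when the spectrum has no gap. The loss is the deficit in Krzanowski's measure of agreement. For matrices with boundedly many nonzero elements per row, we find the minimax rate under a margin condition on the spectrum. The rate improves as the eigenvectors become less sparse. Hard and SCAD thresholding attain it, but soft thresholding does not. For moving average models in dimension $p$ with $n$ observations, the expected loss is asymptotic to an explicit constant times $p\log n/n$, whereas operator norm bounds give only $p\sqrt{\log p/n}$. In the first-order moving average model, every individual eigenvector is nevertheless lost once $p/n\to\infty$.

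KEY WORDS: Covariance; Margin condition; Minimax rate; Principal components; Thresholding

## 1. INTRODUCTION

Principal components analysis is one of the main reasons to estimate a large covariance matrix $\Sigma$. When $\Sigma$ is sparse, thresholding the sample covariance $\hat\Sigma$ is consistent in the operator norm (Bickel and Levina 2008; El Karoui 2008) and has the optimal rate (Cai and Zhou 2012). Rothman, Levina, and Zhu (2009) obtained the same rate for every elementwise rule $s_\lambda$ satisfying

(i) $|s_\lambda(z)|\le |z|$;
(ii) $s_\lambda(z)=0$ for $|z|\le\lambda$;
(iii) $|s_\lambda(z)-z|\le\lambda$.

They also compared these rules, by simulation, as estimators of eigenspaces. Let $e_a$ and $\hat e_a$ be the true and estimated eigenvectors, ordered by decreasing eigenvalue. Let $P$ and $\hat P$ project onto the first $q$ of each. Their criterion was the measure of Krzanowski (1979), which we convert to a loss:

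$$K(q)=\sum_{a,a'\le q}(\hat e_a^Te_{a'})^2,\qquad L(q)=q-K(q)=\tfrac12\|\hat P-P\|_F^2. \tag{1}$$

As a similar alternative they mentioned the measure of Fan, Wang, and Yao (2008),

$$D(q)=1-\frac1q\sum_{a\le q}\max_{a'\le q}|e_a^T\hat e_{a'}|.$$

In their autoregressive and moving average models, consecutive eigenvalues are $O(1/p)$ apart. In high dimensions this is far below the estimation error, yet thresholding improved $K(q)$. We ask how small $L(q)$ really is in such models, whether the rule matters, and whether $K$ and $D$ behave alike.

Existing theory for eigenspaces is of two kinds. The first needs a gap. It includes the theorem of Davis and Kahan (1970), its relative versions (Jirak and Wahl 2020), and the minimax theory of sparse principal subspaces (Vu and Lei 2013). The second avoids gaps by using a weaker loss, such as reconstruction error (Reiß and Wahl 2020), or by forgiving confusion between nearby eigenvalues (Allen-Zhu and Li 2016). For the loss (1), the latter approach gives up every eigenvector whose eigenvalue is within the operator norm error of the cutoff.

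The closest ideas come from mathematical physics, where $L(q)$ is known as the Anderson integral (Anderson 1967). Its logarithmic growth under one fixed, spatially localized perturbation was studied by Küttler, Otte, and Spitzer (2014) and Gebert, Küttler, and Müller (2014). For an independent random potential of size $\epsilon$ on a lattice, Schlag, Shubin, and Wolff (2002) showed that eigenvectors mix only over an energy range of about $\epsilon^2$; see also Black, Drogin, and Hernández (2025). That cancellation underlies our rates. We need it for general sparse matrices and dependent errors, and without losing logarithmic factors.

In place of a gap we use an analog of the margin condition of Mammen and Tsybakov (1999). Let $\ell_1\ge\dots\ge\ell_p$ be the eigenvalues of $\Sigma$, and take $\tau\in[\ell_{q+1},\ell_q]$. Write $\Pi_t$ for the spectral projection of $\Sigma$ on $[\tau-t,\tau+t]$. The condition is

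$$\operatorname{tr}\Pi_t\le Ap\,t^{\alpha},\qquad \max_j(\Pi_t)_{jj}\le A\,t^{\beta}\qquad\text{for all }t\ge 1/n, \tag{2}$$

where $0<\alpha<2$ and $0\le\beta\le\min(\alpha,1)$. The first inequality limits the number of eigenvalues near the cutoff. The second spreads their eigenvectors over the coordinates, and is no restriction when $\beta=0$ and $A\ge1$.

Section 2 gives examples of (2). Section 3 establishes the minimax rate and compares the thresholding rules. Section 4 finds the exact asymptotic loss for moving averages and treats individual eigenvectors. Section 5 works out the first-order moving average model. All proofs are in the Appendix.

## 2. EXAMPLES OF THE MARGIN CONDITION

If $\ell_q-\ell_{q+1}$ is bounded away from zero, then (2) holds at the midpoint of the gap for every $\alpha$ and $\beta$. A diagonal matrix with $p\ge n$ variances equally spaced in $[1,2]$ has $\alpha=1$ and $\beta=0$.

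The MA(1) model has $\sigma_{ij}=1(i=j)+\rho1(|i-j|=1)$, with $0<\rho<1/2$. Here

$$\ell_a=1+2\rho\cos\frac{a\pi}{p+1},\qquad e_a(j)=\sqrt{\frac2{p+1}}\sin\frac{ja\pi}{p+1}. \tag{3}$$

Take $\tau=(\ell_q+\ell_{q+1})/2$. Then (2) holds with $\alpha=\beta=1$ when $q/p$ stays away from 0 and 1. It holds with $\alpha=\beta=1/2$ uniformly in $1\le q<p$.

A circulant matrix with $p\ge n$ has $\alpha=\beta=1$ at any level that its smooth symbol crosses with nonzero slope. Condition (2) itself requires neither stationarity nor an ordering of the variables.

## 3. RATES OF CONVERGENCE AND OPTIMALITY

Let $X_1,\dots,X_n$ be iid $N(0,\Sigma)$ and $\hat\Sigma=n^{-1}\sum_iX_iX_i^T$. Throughout, $n\to\infty$ and

$$\lambda=M'\sqrt{\log(np)/n}\to0,$$

where $M'$ is a sufficiently large constant. Ties among eigenvalues may be broken arbitrarily.

Let $\mathcal F$ be the class of covariance matrices that have $\sigma_{ii}\le M$, at most $k$ nonzero elements per row, all nonzero elements at least $\gamma\ge0$ in absolute value, and satisfy (2). The parameters $k,M,A,\alpha,\beta$ are fixed, whereas $p,q,\gamma$ may vary with $n$. The letters $C$ and $c$ denote positive constants that depend only on fixed parameters. Define

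$$r_n=\begin{cases}n^{-\alpha/(2-\beta)},&\alpha+\beta<2,\\ (\log n)/n,&\alpha+\beta=2,\\ 1/n,&\alpha+\beta>2,\end{cases}\qquad\quad b=\sup_{|z|\ge\gamma-\lambda}|s_\lambda(z)-z|.$$

Thus $b\le\lambda$ bounds the shrinkage that the rule applies to nonzero elements.

**Theorem 1 (Rate).** For every rule satisfying (i) through (iii), the eigenvectors of $s_\lambda(\hat\Sigma)$ satisfy

$$\sup_{\Sigma\in\mathcal F}EL(q)\le Cp\,(r_n+b^\alpha).$$

Hard thresholding and SCAD, with its usual parameter 3.7, have $b=0$ once $\gamma\ge5\lambda$. Their loss per dimension is then $O(r_n)$, with no dependence on $p$. The adaptive lasso with exponent one has $b=O(\lambda^2)$ for fixed $\gamma>0$, so it attains the same rate when $\log p=O(\log n)$. Soft thresholding has $b=\lambda$. The next theorem shows that neither term in the bound can be removed.

**Theorem 2 (Optimality).** Suppose $p\ge n$, $p/4\le q\le3p/4$, $k\ge10$, $M\ge3$, $\gamma\le1/32$, and $A$ is sufficiently large. Then, for large $n$:

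(a) Every estimator has $\sup_{\mathcal F}EL(q)\ge cp\,r_n$.

(b) Soft thresholding has $\sup_{\mathcal F}EL(q)\ge cp\,\lambda^\alpha$.

(c) If $\gamma=0$, every estimator has $\sup_{\mathcal F}EL(q)\ge cp\,n^{-\alpha/2}$.

Hence the minimax rate is $pr_n$ whenever $5\lambda\le\gamma\le1/32$. For $\alpha=1$, it ranges from $p/\sqrt n$ when eigenvectors may be sparse to $p\log n/n$ when they are fully spread out.

By part (b), soft thresholding at this threshold loses a power of $n$ whenever $\beta>0$. Because all the rules share one operator norm bound, no argument based on that bound alone can improve on $p\lambda^\alpha$.

Part (c) shows that the faster rates require a lower bound on the nonzero elements. Rothman, Levina, and Zhu (2009) used a condition of this kind for sign consistency.

## 4. STATIONARY MODELS AND INDIVIDUAL EIGENVECTORS

Consider a fixed moving average model, with $\sigma_{ij}=\sigma_{i-j}$ and $\sigma_h=0$ for $|h|>d$. Let $\gamma$ be its smallest nonzero $|\sigma_h|$. Define

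$$f(\theta)=\sum_h\sigma_he^{ih\theta},\qquad w(\theta)=\sum_{h:\,\sigma_h\ne0}e^{ih\theta},$$

$$v(\theta,\phi)=\frac1{4\pi}\int_{-\pi}^{\pi}f(x-\theta)f(x-\phi)\{w(x)+w(x-\theta-\phi)\}^2\,dx.$$

**Theorem 3 (Stationary models).**

(a) In the moving average model, suppose $\ell_q\to\tau_0$. Assume that $Z=\{\theta\in(-\pi,\pi]:f(\theta)=\tau_0\}$ is nonempty and that $f'\neq0$ on $Z$. If $b=0$ and $p/(n\log n)\to\infty$, then

$$EL(q)\sim\kappa\,\frac{p\log n}{n},\qquad \kappa=\frac1{4\pi^2}\sum_{\theta,\phi\in Z}\frac{v(\theta,\phi)}{|f'(\theta)f'(\phi)|}>0. \tag{4}$$

(b) Let $\sigma_{ij}=\rho^{|i-j|}$ with $0<\rho<1$. Suppose $p\ge n$, $\log p=O(\log n)$, and $q/p$ stays away from 0 and 1. Then every rule satisfying (i) through (iii) has $EL(q)\le p(\log n)^C/n$.

Part (b) needs no lower bound on the nonzero elements. In that model the bias of thresholding is itself a Toeplitz matrix, and it does not change which frequencies are the leading ones.

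Individual eigenvectors behave very differently.

**Theorem 4 (Eigenvectors).** Suppose $\sigma_{ii}\le M$, $\sigma_{ij}=0$ for $|i-j|>d$, and $\ell_p\ge c_0>0$. Let $\gamma$ be the smallest nonzero $|\sigma_{ij}|$, and suppose $b=0$. Every nonrandom unit vector $e$ with $\max_je(j)^2\le A/p$ satisfies

$$E\max_{1\le a\le p}(e^T\hat e_a)^4\le C(n/p)^{1/3}.$$

Thus a spread-out eigenvector is asymptotically orthogonal to each estimated eigenvector when $p/n\to\infty$. The scale $p\asymp n$ agrees with the critical scale for tridiagonal matrices with independent noise (Kritchevski, Valkó, and Virág 2012).

## 5. EXAMPLE: THE MA(1) MODEL

Apply hard or SCAD thresholding to the MA(1) model, which is Model 2 of Rothman, Levina, and Zhu (2009). If $\pi q/p\to\theta\in(0,\pi)$, then $Z=\{\pm\theta\}$ and (4) gives

$$\kappa=\frac{2+\cos^2\theta+8\rho\cos\theta+\rho^2(9\cos^2\theta-1)}{2\pi^2\rho^2\sin^2\theta}.$$

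For their value $\rho=0.3$, this equals 5.08, 1.08, and 1.26 at $q/p=1/4$, $1/2$, and $3/4$. Near the ends of the spectrum, Theorem 1 still gives $EL(q)\le Cpn^{-1/3}$. Therefore $K(q)/q\to1$ in probability whenever $qn^{1/3}/p\to\infty$.

Now let $p\to\infty$ with $q/p$ bounded away from 0 and 1. If $p\log n/n\to0$, applying Theorem 1 at $a-1$ and at $a$ shows that $\hat e_a$ is consistent, uniformly for $a/p$ away from 0 and 1. Hence $D(q)\to0$ in probability. If instead $p/n\to\infty$, Theorems 1 and 4 give

$$K(q)/q\to1\qquad\text{and}\qquad D(q)\to1$$

in probability. In high dimensions, the same estimator receives the best possible score on one measure and the worst possible score on the other.

The behavior of $D(q)$ for $p$ between $n/\log n$ and $n$ is not settled here. We also have not found the sharp dependence on a growing $k$, so the triangular model with bandwidth $p/2$ is not covered.

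## APPENDIX: PROOFS

Write $\|\cdot\|$ for the operator norm, $|B|_\infty=\max_{ij}|B_{ij}|$, and $\|Y\|_E=(E\|Y\|_F^2)^{1/2}$. For real symmetric $H$ and $V$, and $y>0$, put

$$R_y=(H-\tau-iy)^{-1},\qquad G_y=(H+V-\tau-iy)^{-1},\qquad S_y=(R_yR_y^*)^{1/2},$$

$$T_y=S_y^{1/2}VS_y^{1/2},\qquad \delta_y=(\operatorname{tr}T_y^4)^{1/2}.$$

Weighted perturbations like $T_y$ are standard in Birman–Schwinger arguments and in relative perturbation theory, where their operator norm is usually required to be small. The first lemma has no such requirement.

**Lemma 1.** For $0<y\le u$,

$$\|G_y-R_y+R_yVR_y\|_F\le12\,\delta_y/y, \tag{A.1}$$

$$y\|G_y-R_y\|_F\le y\|R_yVR_y\|_F+8\delta_u+2\sqrt u\,\|S_u^{1/2}VR_yVR_y\|_F. \tag{A.2}$$

*Proof.* Split $T_u=T'+T''$ spectrally, placing the eigenvalues of modulus greater than $1/2$ in $T''$. Then $\operatorname{rank}T''\le16\delta_u^2$ and $\|T''\|_F\le2\delta_u$.

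Let $G'_y$ be the resolvent of $H+S_u^{-1/2}T'S_u^{-1/2}$ at $\tau+iy$. The difference $G_y-G_y'$ has rank at most $16\delta_u^2$ and norm at most $2/y$. Its Frobenius norm is therefore at most $8\delta_u/y$.

Write $R_u=US_u$, where $U$ is unitary and commutes with $S_u$. Then $G'_u=S_u^{1/2}NS_u^{1/2}$, where $N=(U^*+T')^{-1}$ and $\|N\|\le2$. Since $N=U-UT'U+UT'NT'U$,

$$G'_u-R_u+R_uVR_u=S_u^{1/2}U(T''+T'NT')US_u^{1/2}.$$

Hölder's inequality gives $\|T'NT'\|_F\le2\delta_u$, so the right side has Frobenius norm at most $4\delta_u/u$. Taking $u=y$ proves (A.1).

For (A.2), let $J$ be the orthogonal projection onto the range of $G_y-G'_y$. Then $\|J(G_y-R_y)\|_F\le8\delta_u/y$, and the resolvent identity gives

$$(I-J)(G_y-R_y)=(I-J)(-R_yVR_y+G'_yVR_yVR_y).$$

Finally, $\|G'_yS_u^{-1/2}\|\le(u/y)\|G'_uS_u^{-1/2}\|\le2\sqrt u/y$. ∎

**Lemma 2.** Fix a graph on $\{1,\dots,p\}$ with degrees at most $k$. Let $V$ be a centered random symmetric matrix, supported on the edges and the diagonal, with $EV_{ij}^4\le\epsilon^4$. Suppose each $V_{ij}$ is independent of $\{V_{i'j'}:\operatorname{dist}(i,i')>3\}$. For nonrandom $B\succeq0$ and arbitrary nonrandom $B_1,\dots,B_4$,

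$$E\operatorname{tr}(BVBV)\le C\epsilon^2|B|_\infty\operatorname{tr}B,$$

$$|E\operatorname{tr}(B_1VB_2VB_3VB_4V)|\le C\epsilon^4\big(|B_1|_\infty|B_3|_\infty\|B_2\|_F\|B_4\|_F+|B_2|_\infty|B_4|_\infty\|B_1\|_F\|B_3\|_F\big).$$

Here $C$ is bounded by a polynomial in $k$.

*Proof.* Expand the traces. In the first, a term has nonzero mean only if all its indices are within distance 5 of one another. Bound one element of $B$ by $|B|_\infty$, and the other by $|B_{ij}|\le(B_{ii}+B_{jj})/2$.

In the second, the mean of $\prod_{s=1}^4V_{i_sj_s}$ is at most $\epsilon^4$ in modulus. It vanishes unless each $i_s$ is within distance 3 of another. In that case the four indices $i_s$ split into two pairs, each within distance 6.

For each of the three pairings, either $B_1$ and $B_3$ both join factors from different pairs, or $B_2$ and $B_4$ do. Bound the other two matrices by their largest elements. The position of an element of a joining matrix determines all eight indices up to $C$ choices, so the Cauchy–Schwarz inequality gives the result. ∎

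**Proof of Theorem 1.** By Bernstein's inequality, the event

$$\mathcal E=\{|\hat\Sigma-\Sigma|_\infty\le\lambda/(2k)\}$$

has probability at least $1-1/(np)$. Set $V_{ij}=(\hat\sigma_{ij}-\sigma_{ij})1(\sigma_{ij}\ne0)$. On $\mathcal E$ we have $s_\lambda(\hat\Sigma)=\Sigma+V+W$ with $\|W\|\le kb$. Set $W=0$ off $\mathcal E$. Replacing the estimator by $\tilde\Sigma=\Sigma+V+W$ changes $EL(q)$ by at most $1/n$.

Uncorrelated jointly Gaussian vectors are independent. Hence Lemma 2 applies to $V$, with the support graph of $\Sigma$ and $\epsilon^2=C/n$.

Take $H=\Sigma$. Let $\eta_0=n^{-1/(2-\beta)}$ if $\beta<1$, and $\eta_0=\log n/n$ if $\beta=1$. Summing (2) over dyadic intervals gives

$$\|R_y\|_F^2\le Cpy^{\alpha-2},\quad |S_y^2|_\infty\le Cy^{\beta-2}\quad(y\ge1/n),\qquad |S_y|_\infty\le Cn\eta_0\quad(y\ge\eta_0). \tag{A.3}$$

On the same ranges of $y$, Lemma 2 then gives

$$\|R_yVR_y\|_E^2\le C\frac pn\,y^{\alpha+\beta-4},\qquad E\delta_y^2\le Cp\,\eta_0^2\,y^{\alpha-2}. \tag{A.4}$$

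The first quantity is also at most $Cp/(ny^4)$ for all $y$. By (A.1), $\|G_y\|_E^2\le Cpy^{\alpha-2}$ for $y\ge\eta_0$.

Let $\eta=\max(\eta_0,b)$, and let $\tilde G_y$ be the resolvent of $\tilde\Sigma$ at $\tau+iy$. Since $\|\tilde G_y-G_y\|_F\le kb\|G_y\|_F/y$, we obtain for $y\ge\eta$

$$\|\tilde G_y\|_E\le C\sqrt p\,y^{\alpha/2-1},\qquad \|\tilde G_y-R_y+R_yVR_y\|_E\le C\sqrt p\,\eta\,y^{\alpha/2-2}. \tag{A.5}$$

Next we smooth the spectral cutoff. The function

$$\chi_\eta(x)=\frac12+\frac1\pi\arctan\frac x\eta=\frac12+\frac1\pi\int_\eta^\infty\operatorname{Re}\frac1{x-iy}\,dy$$

differs from both $1(x>0)$ and $1(x\ge0)$ by at most $\eta/|x-i\eta|$. Let $\tilde P$ be the spectral projection of $\tilde\Sigma$ on $(\tau,\infty)$. Then

$$\Big\|\tilde P-P-\frac1\pi\int_\eta^\infty\operatorname{Re}(\tilde G_y-R_y)\,dy\Big\|_F\le\eta\,(\|\tilde G_\eta\|_F+\|R_\eta\|_F). \tag{A.6}$$

Because $\alpha<2$, (A.5) and (A.6) imply

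$$\|\tilde P-P-Q_\eta\|_E^2\le Cp\eta^\alpha,\qquad\text{where}\quad Q_\eta=-\frac1\pi\int_\eta^\infty\operatorname{Re}(R_yVR_y)\,dy.$$

In an eigenbasis of $H$, the matrix $Q_\eta$ is obtained by multiplying each element of $V$ by a divided difference $\chi_\eta[x,x']$. Here $x$ and $x'$ are the two corresponding eigenvalues of $H-\tau$. We have

$$\chi_\eta[x,x']^2\le\frac C{(|x|+|x'|+\eta)^2}\le C\int_\eta^\infty\frac{y\,dy}{(x^2+y^2)(x'^2+y^2)}. \tag{A.7}$$

For the first inequality, assume $|x|\ge|x'|$. Use $0\le\chi_\eta\le1$ if $|x|>\eta$ and $|x-x'|\ge|x|/2$, and use the mean value theorem otherwise. For the second, integrate over $y\ge|x|+|x'|+\eta$. It follows that

$$\|Q_\eta\|_E^2\le C\int_\eta^\infty y\|R_yVR_y\|_E^2\,dy\le C\frac pn\Big(1+\int_{\eta_0}^1y^{\alpha+\beta-3}dy\Big)\le Cpr_n.$$

Also $\eta^\alpha\le Cr_n+b^\alpha$. Finally, $\hat P$ and $\tilde P$ are nested projections, so

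$$\|\hat P-\tilde P\|_F^2=|\operatorname{rank}\tilde P-q|\le\|\tilde P-P\|_F^2.\qquad∎$$

**Proof of Theorem 2.** We use two published results.

First, for every sufficiently large $m$, say $m\ge m_0$, there is a connected 4-regular graph on $m$ vertices whose Laplacian $\Lambda$ has all nonzero eigenvalues in $[1/2,8]$ (Friedman 2008).

The second is the van Trees inequality (Gill and Levit 1995). Give $x\in[-t,t]^s$ the prior $\prod_jt^{-1}\cos^2(\pi x_j/2t)$. In a regular model whose Fisher information has norm at most $I_0$, every estimator of a smooth matrix function $P(x)$ satisfies

$$E\|\hat P-P(x)\|_F^2\ge\frac{\sum_j\|E\,\partial_jP(x)\|_F^2}{I_0+\pi^2/t^2}. \tag{A.8}$$

All our matrices are block diagonal, with $\tau=2$. The blocks described below occupy at most $p/4$ coordinates. The remaining coordinates have variance 1 or 3, chosen so that exactly $q$ eigenvalues exceed 2. Priors are independent across blocks, so lower bounds for the blocks add.

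A *family at scale* $t\le1/200$ consists of $\lfloor c_1pt^\alpha\rfloor$ blocks built from $\Lambda$, with $m=\max(m_0,\lceil t^{-\beta}\rceil)$ and $c_1$ small. In each such block below, at most two eigenvalues lie within $1/128$ of 2. They are at distance at least $t$ from 2, and their joint spectral projection has diagonal at most $1/m\le t^\beta$.

One family therefore satisfies (2) and fits in $p/8$ coordinates. If $\alpha>\beta$, the same holds for a union of families at distinct dyadic scales, by summing geometric series.

*(a)* For $|x|\le t$, consider the block

$$2I+\frac1{32}\begin{pmatrix}2&1\\1&2\end{pmatrix}\otimes\Lambda+\begin{pmatrix}x&t\\t&-x\end{pmatrix}\otimes I_m.$$

It has ten nonzero elements per row, each at least $1/32$ in modulus. Its eigenvalues on $\mathbb R^2\otimes\mathbf 1$ are $2\pm\sqrt{t^2+x^2}$, and the others exceed $2+1/128$.

Let $P(x)$ be its spectral projection on $(2,\infty)$. The inner product of $P(x)$ with $\operatorname{diag}(1,-1)\otimes\mathbf{11}^T/m$ is $x/\sqrt{t^2+x^2}$. Hence $\|EP'(x)\|_F\ge c/t$. The information is at most $nm$, so by (A.8) the block contributes at least $c/(1+nmt^2)$. This settles three cases:

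- If $\alpha+\beta<2$, use one family with $t=n^{-1/(2-\beta)}$.
- If $\alpha+\beta>2$, use one family with $t=1/200$.
- If $\alpha+\beta=2$ and $\alpha>\beta$, use all dyadic $t\in[n^{-1/4},1/200]$. Each scale contributes at least $cp/n$.

It remains to treat $\alpha=\beta=1$. Take $\lfloor p/(4m)\rfloor$ tridiagonal blocks of even size $m\asymp n^{1/6}$. Their off-diagonal elements are $1/4$ and their diagonal elements are $2+x_j$, with $|x_j|\le n^{-1/2}$.

At $x=0$, the eigenvalues are $\ell_a=2+\frac12\cos\{a\pi/(m+1)\}$ and the eigenvectors are the sines in (3). All gaps are at least $c/m^2$. The perturbation moves eigenvalues by $o(1/m)$ and eigenvectors by $O(m^2/\sqrt n)=o(m^{-1/2})$, so (2) holds.

The spectrum stays at distance at least $c/m$ from 2. Differentiating the resolvent formula for $P(x)$ therefore gives

$$\|\partial_jP(x)-\partial_jP(0)\|_F\le Cn^{-1/2}\int_0^\infty\min(m,1/y)^3dy=o(1).$$

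The sines satisfy $\sum_je_a(j)^2e_{a'}(j)^2\ge1/(m+1)$, and $|\ell_a-\ell_{a'}|\le C|a-a'|/m$. Thus

$$\sum_j\|\partial_jP(0)\|_F^2=2\sum_{a\le m/2<a'}\frac{\sum_je_a(j)^2e_{a'}(j)^2}{(\ell_a-\ell_{a'})^2}\ge cm\log m.$$

Here $I_0\le n$, so (A.8) gives a total of at least $cp\log n/n$.

*(b)* Use two families at scale $\lambda$, with blocks $(2+\lambda)I-\Lambda/32$ and $(2-\lambda)I+\Lambda/32$. Soft thresholding moves the eigenvalue of $\mathbf 1$ to $2-4\lambda$ in the first family and to $2+2\lambda$ in the second. Every other eigenvalue stays bounded away from 2.

On $\mathcal E$, we have $s_\lambda(\hat\Sigma)=s_\lambda(\Sigma)+V$ with $\|V\|\le\lambda/2$. Exactly $q$ estimated eigenvalues then exceed 2, and none belongs to the first family. Hence $L(q)\ge\lfloor c_1p\lambda^\alpha\rfloor$ on $\mathcal E$.

*(c)* Use one family at scale $t=c_2/\sqrt n$, with blocks

$$2I+\frac1{32}I_2\otimes\Lambda+\xi t\,\tilde O,\qquad \tilde O=\begin{pmatrix}0&O\\O^T&0\end{pmatrix}.$$

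Here $\xi$ is a random sign and $O$ is an independent, uniformly random permutation matrix. The only eigenvalue below 2 has eigenvector $(1,-\xi)^T\otimes\mathbf 1$. The block of $P$ thus depends only on $\xi$, and its two values are $\sqrt2$ apart. It suffices to show that the laws of the data given $\xi=\pm1$ are within $1/2$ in total variation.

The data can be generated from $N(0,I+\xi t\tilde O)$ by adding independent noise with a fixed covariance, so we may work with this simpler model. For either sign, the chi-squared divergence of its mixture over $O$ from $N(0,I)^{\otimes n}$ satisfies

$$1+\chi^2=E\det(I-t^2O)^{-n}=E\prod_j(1-t^{2j})^{-nN_j}\le\exp\sum_{j\ge1}\frac{(1-t^{2j})^{-n}-1}{j}.$$

Here $N_j$ counts the cycles of length $j$ in $O$. The inequality holds because the joint factorial moments of the $N_j$ are at most those of independent Poisson$(1/j)$ variables. The right side is $1+O(c_2^2)$, and we choose $c_2$ small. ∎

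**Proof of Theorem 3.** *(a)* Take $\tau=\ell_q$, and define $V$ as before; now $W=0$. Put

$$l=\log n,\qquad \eta=l^{0.9}/n,\qquad u=l^{1.1}/n.$$

Call a random matrix $Y$ negligible if $\|Y\|_E^2=o(pl/n)$. We first show that $\hat P-P-Q_u$ is negligible, and then evaluate $\|Q_u\|_E^2$.

Let $H$ be the circulant matrix with symbol $f$, and define $R_y$, $G_y$, and $Q_u$ from $H$. The matrix $\Sigma-H$ has rank at most $2d$ and bounded norm. Replacing $\Sigma$ by $H$ in either resolvent in (A.6) therefore changes it by at most $C\sqrt d\min(y^{-1},y^{-2})$ in Frobenius norm. The total effect on (A.6) is $O(\sqrt d\,l)$, which is negligible because $p/(nl)\to\infty$.

The matrix $H$ satisfies the inequalities (2) with $\alpha=\beta=1$, so (A.3) and (A.4) hold. In addition,

$$|R_y|_\infty\le C\qquad(\eta\le y\le u).$$

To see this, note that the poles of $(f-\tau-iy)^{-1}$ in a small fixed strip around the real axis are simple. They have bounded residues and imaginary parts at least $cy$ in modulus. Shifting the contour bounds the $h$th Fourier coefficient by $Ce^{-cy|h|}$. An element of $R_y$ is the sum of these coefficients over a residue class modulo $p$, and $py\ge1$.

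Apply Lemma 2 with $(B_1,B_2,B_3,B_4)=(S_u,R_y,S_y^2,R_y^*)$. For $\eta\le y\le u$, it gives

$$\|S_u^{1/2}VR_yVR_y\|_E^2\le\frac C{n^2}\Big(\frac{pl}{y^2}+\frac p{\sqrt{uy^3}}\Big)\le\frac{Cpl}{n^2y^2}.$$

By (A.2) and (A.4), on this range

$$y^2\|G_y-R_y\|_E^2\le C\frac pn\,(1+l^{0.9}+l^{0.3}).$$

Since $\log(u/\eta)=O(\log l)$, the integral over $[\eta,u]$ in (A.6) is negligible. The error term in (A.6) is also negligible, because $\eta^2\|R_\eta\|_F^2\le Cp\eta$. For the remaining range, (A.1) gives

$$\int_u^\infty\|G_y-R_y+R_yVR_y\|_E\,dy\le C\frac ln\sqrt{\frac pu}=C\sqrt{\frac{pl^{0.9}}n}.$$

Thus $Y=\tilde P-P-Q_u$ is negligible.

The difference $\tilde P-P$ has at least $|\operatorname{rank}\tilde P-q|$ singular values equal to 1. Counting the singular values of $Q_u$ and $Y$ that are at least $1/2$ gives

$$\|\hat P-\tilde P\|_F^2\le16\operatorname{tr}Q_u^4+4\|Y\|_F^2.$$

By Minkowski's inequality and (A.4),

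$$(E\operatorname{tr}Q_u^4)^{1/4}\le\int_u^\infty y^{-1}(E\delta_y^2)^{1/4}dy\le C(pl^{0.9}/n)^{1/4}.$$

Hence $\hat P-P-Q_u$ is negligible.

To evaluate $\|Q_u\|_E^2$, let $g_\theta(j)=p^{-1/2}e^{ij\theta}$ be the Fourier vectors. On the support of $\Sigma$,

$$n\operatorname{cov}(V_{ij},V_{i'j'})=\sigma_{ii'}\sigma_{jj'}+\sigma_{ij'}\sigma_{ji'}.$$

Summing this identity, with $O(1)$ boundary terms, gives uniformly in $\theta$ and $\phi$

$$np\,E|g_\theta^*Vg_\phi|^2=\frac1{2\pi}\int_{-\pi}^{\pi} f(x-\theta)f(x-\phi)w(x)\{w(x)+w(x-\theta-\phi)\}dx+O(1/p).$$

By the substitution $x\mapsto\theta+\phi-x$, the main term equals $v(\theta,\phi)$. Therefore

$$\|Q_u\|_E^2=\frac1{np}\sum_{\theta,\phi}\chi_u[f(\theta)-\tau,f(\phi)-\tau]^2\{v(\theta,\phi)+O(1/p)\},$$

where the sum is over Fourier frequencies. By (A.7), terms outside a fixed neighborhood of $Z\times Z$ contribute $O(p/n)$.

Near a point of $Z\times Z$, write $(f(\theta)-\tau,f(\phi)-\tau)=r(\cos\omega,\sin\omega)$. By (A.7), the region $r\le u$ and each dyadic annulus beyond it contribute $O(p/n)$. As $r/u\to\infty$,

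$$r^2\chi_u[r\cos\omega,r\sin\omega]^2\to\frac{1(\cos\omega\sin\omega<0)}{(\cos\omega-\sin\omega)^2}.$$

The convergence is bounded, and it is uniform away from the axes. The limit integrates to 2 over $\omega$.

On annuli with $u\ll r\ll1$, the sums are Riemann sums with relative mesh $O(1/(pr))\to0$. Each point $(\theta,\phi)\in Z\times Z$ thus contributes

$$\frac p{4\pi^2n}\Big\{\frac{2v(\theta,\phi)}{|f'(\theta)f'(\phi)|}+o(1)\Big\}\log\frac1u.$$

Since $\log(1/u)\sim l$, this proves (4). The constant is positive because $v\ge0$ and $v(\theta,-\theta)>0$.

*(b)* Band $\Sigma$ at $d=\lceil C\log n\rceil$ to obtain $\Sigma'$ with $\|\Sigma-\Sigma'\|\le(np)^{-2}$. By Pinsker's inequality, the two sample distributions are within $1/n$ in total variation. We may therefore draw the data from $\Sigma'$.

Except with probability $1/(np)$, the estimator vanishes outside the band. It then equals $\bar\Sigma+V$, where $\bar\Sigma$ is the banded Toeplitz matrix with elements $Es_\lambda(\hat\sigma_{ij})$ and $V$ is centered. By (iii), Lemma 2 applies with $\epsilon=C\lambda$ and $k=2d+1$. Its bounds are those used in Theorem 1, with $n$ replaced by $n'=n/(\log n)^C$.

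The elements of $\bar\Sigma$ and $\Sigma'$ differ by at most $\lambda$, and $d^2\lambda\to0$. Both symbols therefore converge in $C^1$ to the AR(1) symbol, whose derivative is negative on $(0,\pi)$. The two corresponding circulants satisfy (2) with $\alpha=\beta=1$. They also share a leading rank-$q$ projection $P^\circ$, given by the lowest frequencies.

Apply the proof of Theorem 1 to the circulant of $\bar\Sigma$, with the boundary correction from part (a). This gives

$$\|\hat P-P^\circ\|_E^2\le C(p\log n/n'+d\log^2n).$$

The same argument for the circulant of $\Sigma'$, with $V=0$ and $W=\Sigma-\Sigma'$, gives this bound for $\|P-P^\circ\|_F^2$. Since $p\ge n$, part (b) follows. ∎

**Proof of Theorem 4.** We may assume that $p/n$ is large. Take $k=2d+1$. On $\mathcal E$, the estimator equals $\tilde\Sigma=[\hat\sigma_{ij}1(\sigma_{ij}\ne0)]$, has bounded elements, and satisfies $\tilde\Sigma\succeq(c_0/2)I$.

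Let $m=\lceil n^{1/3}p^{2/3}\rceil$. For each integer $h$, let $\Phi_h$ be the diagonal matrix with elements $\cos\{\pi(j-hm)/2m\}1(|j-hm|\le m)$. Then $\sum_h\Phi_h^2=I$. Let $H_h$ be the submatrix of $\tilde\Sigma$ on $I_h=\{j:|j-hm|\le m+d\}$.

Let $\nu_h$ be the spectral measure of $\Phi_he$ for $H_h$, restricted to $[c_0/2,\infty)$. Its mass is at most $w_h=\|\Phi_he\|^2$. Note that $w_h\le Cm/p$ and $\sum_hw_h=1$.

Suppose $\tilde\Sigma\hat e=x\hat e$ with $\|\hat e\|=1$. On $\mathcal E$,

$$\|(H_h-x)\Phi_h\hat e\|=\|(\tilde\Sigma\Phi_h-\Phi_h\tilde\Sigma)\hat e\|\le Cm^{-1}\|\hat e_{I_h}\|.$$

Write $e^T\hat e=\sum_h(\Phi_he)^T\Phi_h\hat e$, and insert $\{I+m^2(H_h-x)^2\}^{1/2}$ and its inverse in each term. The Cauchy–Schwarz inequality gives

$$(e^T\hat e)^2\le C\sum_h\int\frac{d\nu_h(s)}{1+m^2(s-x)^2}.$$

Square this bound. One of $|s-x|$ and $|s'-x|$ is at least $|s-s'|/2$, so on $\mathcal E$

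$$\max_a(e^T\hat e_a)^4\le C\sum_{h,h'}\iint\frac{d\nu_h(s)\,d\nu_{h'}(s')}{1+m^2(s-s')^2}. \tag{A.9}$$

The terms with $|h-h'|\le2$ sum to at most $Cm/p$. In each other term, $\nu_h$ and $\nu_{h'}$ are independent. We bound these terms by an averaging argument in the manner of Wegner (1981).

The matrix $H_h$ is homogeneous of degree two in the data on $I_h$. Whitening these data and passing to polar coordinates gives $H_h=\zeta H_h^0$, where $\zeta\sim\chi^2_{n|I_h|}$ is independent of $H_h^0$. The density of $\log\zeta$ is at most $C\sqrt{nm}$, and rescaling does not change eigenvectors. Hence $E\nu_h$ has density at most $Cw_h\sqrt{nm}$ on $[c_0/2,\infty)$.

Each remaining term in (A.9) therefore has mean at most $Cw_hw_{h'}\sqrt{n/m}$. Altogether,

$$E\max_a(e^T\hat e_a)^4\le C\Big(\frac mp+\sqrt{\frac nm}\Big)+\frac1{np}\le C(n/p)^{1/3}.\qquad∎$$
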